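# Uniform Convergence of Huber-Regularized Scalar Total Variation Minimizers in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scalar $L^1$-$L^2$-TV model on a bounded Lipschitz domain and its Huber regularization, with parameter $\gamma_1$ in the data term and $\gamma_2\le 1$ in the total variation. For denoising and inpainting with a coercive quadratic part in dimension $d\le2$, we prove that the two minimizers differ by at most $\gamma_1+C\gamma_2^{3/4}$ in the maximum norm. This holds for every square-integrable datum, although the minimizers may be discontinuous and unbounded. For $d=2$ the rate is optimal over bounded sets of data. In every dimension $d\ge3$ uniform convergence fails for generic square-integrable data, already for the $L^2$-TV model.

## 1 Introduction

We ask how far the minimizer of a total variation model moves when its non-smooth terms are smoothed. Consider a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, a datum $g\in L^2(\Omega)$, a bounded linear operator $T$ on $L^2(\Omega)$, and weights $\alpha_1,\alpha_2,\beta\ge0$, $\lambda>0$. For $\gamma_1,\gamma_2\ge0$ let $u_{\gamma_1,\gamma_2}$ minimize

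$$
\mathcal E_{\gamma_1,\gamma_2}(v):=\alpha_1\int_\Omega\varphi_{\gamma_1}(Tv-g)\,dx+\frac{\alpha_2}2\|Tv-g\|_{L^2}^2+\frac\beta2\|v\|_{L^2}^2+\lambda J_{\gamma_2}(v)\tag{1}
$$

over $L^2(\Omega)\cap BV(\Omega)$. Here $\varphi_\gamma$ is the Huber function, equal to $t^2/(2\gamma)$ for $|t|<\gamma$ and to $|t|-\gamma/2$ otherwise, and

$$
J_\gamma(v):=\int_\Omega\varphi_\gamma(|\nabla v|)\,dx+|D^sv|(\Omega).
$$

We abbreviate $u:=u_{0,0}$. The functional $\mathcal E_{0,0}$ is a penalized version of the $L^1$-$L^2$-TV model of [11]. Positive values of $\gamma_1,\gamma_2$ make it accessible to semi-smooth Newton methods.

Assuming that the quadratic part of (1) is coercive, Hilb, Langer and Alkämper [10, Theorem 3.4] prove by $\Gamma$-convergence that $u_{\gamma_1,\gamma_2}$ tends weakly to $u$. Strong convexity upgrades this to an $L^2$ error of order $(\gamma_1+\gamma_2)^{1/2}$; see Bartels and Kaltenbach [3, (2.3)] for the $L^2$-TV model and [9] for the total variation flow.

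Estimates of this type allow an edge to be displaced or blurred. The geometric results known to us address other questions. Jumps of minimizers are compared with jumps of a $BV$ datum in [6, 16]. Hausdorff convergence of level sets for vanishing noise and regularization weight is studied in [5, 13, 14], and continuity of minimizers for continuous data in [15]. We are not aware of an earlier maximum-norm estimate of the Huber error for discontinuous data in the plane.

Our main result, Theorem 3.2, supplies one. If $d\le2$, $T$ is the identity or a mask, the quadratic part is coercive and $\gamma_2\le1$, then

$$
\|u_{\gamma_1,\gamma_2}-u\|_{L^\infty(\Omega)}\le\gamma_1+C\gamma_2^{3/4},\tag{2}
$$

where $C$ depends on $g$ only through a bound for $\|g\|_{L^2}$. Consequently, every edge higher than twice the right-hand side stays exactly in place. For $d=2$ and $\beta>0$, uniform convergence extends to deblurring (Corollary 3.1).

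The exponent $3/4$ is optimal in the plane for estimates that are uniform over bounded sets of data (Theorem 4.1). The restriction on the dimension is necessary. For $d\ge3$ the error still tends to zero in every $L^r$ with $r<\infty$ (Proposition 2.1), but for the $L^2$-TV model it is generically unbounded (Theorem 4.2).

All results concern scalar functions and the setting $V=L^2(\Omega)$ of [10]. We make no claim about the vector-valued, $H^1$ or discrete settings, which that paper also covers.

Our proof works with level sets. Their calibration by a dual field, and the absorption of an $L^2$ curvature by the planar isoperimetric inequality, are established tools; see [5, 14]. The new ingredient is Lemma 3.1, which shows that a dual field has nearly unit length between two nested curves that it nearly calibrates. From it we deduce that, in a suitable comparison problem, one level set of the regularized solution coincides exactly with a level set of $u$.

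Section 2 collects comparison principles and first estimates. Section 3 proves (2), and Section 4 contains the two counterexamples.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The perimeter of $E$ in $\Omega$ is $P(E)$, and its perimeter in a subset $U$ is $P(E;U)$. Further, $\Omega_\rho:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\rho\}$, and $D_r(x)$ denotes an open disk.

The set of admissible dual fields is

$$
K:=\{z\in H_0^{\operatorname{div}}(\Omega):|z|\le1\text{ a.e.}\}.
$$

Its smooth, compactly supported elements are dense in it for the $H^{\operatorname{div}}$ norm; see [12] and [10, Theorem 3.3].

We use the chain rule [1, Theorem 3.99] in the following form. If $v\in BV(\Omega)$ and $\phi$ is nondecreasing, Lipschitz and piecewise $C^1$, then $D\phi(v)=\vartheta\,Dv$ for a bounded Borel function $\vartheta\ge0$. One may take $\vartheta=\phi'(v)$ Lebesgue-a.e., with $\phi':=0$ at the kinks.

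### 2.2 The Huber-TV Functional and Its Resolvent

Extended by $+\infty$ to $L^2(\Omega)$, the functional $J_\gamma$ satisfies

$$
J_\gamma(v)=\sup_{z\in K}\Big\{-\langle v,\operatorname{div}z\rangle-\frac\gamma2\|z\|_2^2\Big\};
$$

see [7] and [10, Corollary 3.1]. Hence the gap

$$
G_\gamma(v,z):=J_\gamma(v)+\langle v,\operatorname{div}z\rangle+\frac\gamma2\|z\|_2^2,\qquad z\in K,
$$

is nonnegative. Moreover, $J_\gamma$ is the conjugate of the convex, lower semi-continuous function $f\mapsto\min\{\frac\gamma2\|z\|_2^2:z\in K,\ -\operatorname{div}z=f\}$. Thus $f\in\partial J_\gamma(v)$ if and only if $f=-\operatorname{div}z$ for some $z\in K$ with $G_\gamma(v,z)=0$.

If $z\in K$ has compact support and is continuous at $|Dv|$-almost every point, mollification gives

$$
G_\gamma(v,z)=\int_\Omega\mathfrak g_\gamma(\nabla v,z)\,dx+\int_\Omega\Big(1-z\cdot\frac{D^sv}{|D^sv|}\Big)\,d|D^sv|,\tag{3}
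$$

where $\mathfrak g_\gamma(a,z):=\varphi_\gamma(|a|)-a\cdot z+\frac\gamma2|z|^2$. For $\gamma>0$ the function $\mathfrak g_\gamma(a,\cdot)$ is $\gamma$-strongly convex, and its minimum over the unit ball is $0$, attained at $a/\max\{\gamma,|a|\}$. By (3) and density,

$$
G_\gamma(v,z)=0\quad\Longrightarrow\quad z=\frac{\nabla v}{\max\{\gamma,|\nabla v|\}}\quad\text{a.e.}\tag{4}
$$

The resolvent $\mathcal R_\gamma:=(I+\partial J_\gamma)^{-1}$ is nonexpansive in $L^2$. It is the solution map of (1) for $T=I$, $\alpha_1=\beta=0$ and $\alpha_2=\lambda=1$. The following lemma is a form of the usual primal-dual gap estimate, cf. [2].

**Lemma 2.1** *Let $\gamma\ge0$, $v\in L^2(\Omega)\cap BV(\Omega)$ and $z\in K$. Then*

$$
\langle\mathcal R_\gamma g-v,\ \mathcal R_\gamma g-g-\operatorname{div}z\rangle\le G_\gamma(v,z),\tag{5}
$$

$$
\|\mathcal R_\gamma g-v\|_2^2\le2G_\gamma(v,z)+\|v-g-\operatorname{div}z\|_2^2.\tag{6}
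$$

*Proof* Put $w=\mathcal R_\gamma g$. Adding $J_\gamma(v)\ge J_\gamma(w)+\langle g-w,v-w\rangle$ and $G_\gamma(w,z)\ge0$ gives (5). Young's inequality then gives (6). $\square$

**Lemma 2.2** *Let $\phi$ be as in the chain rule, let $f_1\in\partial J_\gamma(v_1)$, and put $e=v_1-v_2$.*

(i) *If $f_2\in\partial J_\gamma(v_2)$, then $\langle f_1-f_2,\phi(e)\rangle\ge0$.*

(ii) *If $f_2\in\partial J_0(v_2)$, then $\langle f_1-f_2,\phi(e)\rangle\ge-\frac\gamma4\int_\Omega\phi'(e)\,dx$.*

*Proof* For small $\tau>0$, the derivatives of $v_1-\tau\phi(e)$ and $v_2+\tau\phi(e)$ are the convex combinations

$$
(1-\tau\vartheta)Dv_1+\tau\vartheta Dv_2\qquad\text{and}\qquad(1-\tau\vartheta)Dv_2+\tau\vartheta Dv_1.
$$

By the subgradient inequalities, these perturbations change the sum of the two functionals by at least $-\tau\langle f_1-f_2,\phi(e)\rangle$. In case (i) the sum does not increase, by convexity.

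In case (ii) we may assume $\gamma>0$. The sum of the singular parts does not increase. Put $a=\nabla v_1$, $b=\nabla v_2$ and $\zeta=a/\max\{\gamma,|a|\}$. The right derivative at $\tau=0$ of the absolutely continuous parts is at most

$$
\int_\Omega\vartheta\,\big(\zeta\cdot(b-a)+|a|-|b|\big)\,dx\le\int_\Omega\vartheta\,|a|(1-|\zeta|)\,dx\le\frac\gamma4\int_\Omega\phi'(e)\,dx.\qquad\square
$$

By (i), $\mathcal R_\gamma$ preserves order. As it commutes with adding constants, it is also nonexpansive in $L^\infty$. By (ii),

$$
\|\mathcal R_\gamma g-\mathcal R_0g\|_2^2\le\gamma|\Omega|/4.\tag{7}
$$

### 2.3 Problem Setting and First Estimates

Denoising and inpainting are covered by the following assumption. For these operators, the condition $\kappa>0$ is the coercivity assumption of [10].

**(A)** $Tv=1_{\Omega'}v$ for a measurable set $\Omega'\subseteq\Omega$, and $\kappa:=\operatorname{ess\,inf}(\alpha_21_{\Omega'}+\beta)>0$.

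The unique minimizer $v$ of (1) is then characterized by

$$
\lambda f+1_{\Omega'}\big(\alpha_1y+\alpha_2(v-g)\big)+\beta v=0,\qquad f\in\partial J_{\gamma_2}(v),\quad y\in\partial\varphi_{\gamma_1}(v-g)\ \text{a.e.}\tag{8}
$$

Let $f_0$ and $\bar f$ be such subgradients for $u$ and $\bar u:=u_{0,\gamma_2}$, respectively. Monotonicity of $\partial\varphi_0$ yields

$$
\lambda(\bar f-f_0)\operatorname{sgn}(\bar u-u)\le-\kappa|\bar u-u|\quad\text{a.e.}\tag{9}
$$

**Proposition 2.1** *Under (A), in any dimension, $\|u_{\gamma_1,\gamma_2}-\bar u\|_\infty\le\gamma_1$. For $2\le r<\infty$,*

$$
\|u_{\gamma_1,\gamma_2}-u\|_r\le|\Omega|^{1/r}\Big(\gamma_1+\frac12\sqrt{(r-1)\lambda\gamma_2/\kappa}\Big).
$$

*Proof* If $t>\bar t+\gamma_1$, every element of $\partial\varphi_{\gamma_1}(t)$ is at least every element of $\partial\varphi_0(\bar t)$. By (8), the subgradient belonging to $u_{\gamma_1,\gamma_2}$ is therefore strictly smaller than $\bar f$ on $\{u_{\gamma_1,\gamma_2}>\bar u+\gamma_1\}$. Lemma 2.2(i) with $\phi(t)=(t-\gamma_1)_+$ shows that this set is null. The lower bound is symmetric.

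Next put $e_n=\min\{|\bar u-u|,n\}$. Inequality (9) and Lemma 2.2(ii) with $\phi(t)=\operatorname{sgn}(t)\min\{|t|,n\}^{r-1}$ give

$$
\kappa\int_\Omega e_n^r\,dx\le\frac{\lambda\gamma_2(r-1)}4\int_\Omega e_n^{r-2}\,dx.
$$

Apply Hölder's inequality and let $n\to\infty$. $\square$

## 3 Uniform Convergence in the Plane

Unless stated otherwise, $d=2$ in this section. Given $z\in K$, we write $f=\operatorname{div}z$ and call

$$
\mathcal D(E):=P(E)+\int_Ef\,dx=G_0(1_E,z)\ge0
$$

the *defect* of $E\subseteq\Omega$. For smooth, compactly supported $z$ it is the integral of $1-z\cdot\nu$ over the reduced boundary of $E$ in $\Omega$. Here and below, $\nu$ denotes the inner unit normal.

### 3.1 Dual Fields Between Nested Curves

We call a pair $A\subseteq B$ *polygonal* if $1_A+1_B$ is locally constant outside finitely many disjoint simple polygonal curves, none of which ends in the interior of the region considered, and jumps by one across each of them.

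**Lemma 3.1** *There are absolute constants $\varepsilon,C>0$ with the following property. Let $z$ be smooth on a closed disk $\overline{D_r}$, with $|z|\le1$ and $\|f\|_{L^2(D_r)}\le\varepsilon$. Let $A\subseteq B$ be polygonal in $D_r$, and put $S=B\setminus A$,*

$$
\mu=|S\cap D_r|,\qquad\eta=\int_{(\partial A\cup\partial B)\cap D_r}(1-z\cdot\nu)\,d\mathcal H^1+\int_{S\cap D_r}\Big(\frac1r+|f|\Big)dx.
$$

*Then, on the concentric disk of radius $r/64$,*

$$
\int_{S\cap D_{r/64}}(1-|z|)\,dx\le C\eta^{4/3}\mu^{1/3}.
$$

*Proof* By scaling, let $r=1$. The left-hand side is at most $\mu\le\pi$, so the claim is immediate if $\eta>\varepsilon$ or $\mu\le\eta^2$. We therefore assume

$$
\eta^2<\mu\le\eta\le\varepsilon,
$$

with $\varepsilon$ small. Choose a convex polygon $\Pi$ with $D_{0.99}\subset\Pi\Subset D_1$ whose boundary meets the curves transversally. Inside $\Pi$ the curves consist of closed loops and crosscuts. Fix a cutoff $0\le\chi\le1$ with $\chi=1$ on $D_{1/16}$, $\chi=0$ outside $D_{1/8}$ and $|\nabla\chi|\le16$.

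*Step 1: Removing loops.* If a loop of length $l$ encloses $U$, the flux of $z$ through it is at most $\int_U|f|\le\varepsilon|U|^{1/2}\le l/2$. The loops thus have total length at most $2\eta$ and enclose a set of area at most $\eta^2$.

Inside each outermost loop, replace $1_A+1_B$ by its value just outside that loop. This changes the integral to be estimated by at most $\eta^2\le\eta^{4/3}\mu^{1/3}$. From now on there are only crosscuts, and the expressions defining $\mu$ and $\eta$, evaluated in $\Pi$, are at most $2\mu$ and $3\eta$.

*Step 2: Reduction to two crosscuts.* Suppose that two crosscuts of $\partial A$ meet $D_{1/8}$. Along a generic segment joining them in $D_{1/8}$, two consecutive crossings of $\partial A$ belong to different crosscuts $a_1,a_2$. Let $U$ be the part of $\Pi$ between $a_1$ and $a_2$. Then $\nu$ points into $U$ on both curves or out of $U$ on both.

The divergence theorem on $U$ and on $\Pi\setminus U$ gives

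$$
2\int_{a_1\cup a_2}z\cdot\nu\,d\mathcal H^1\le2\pi+\int_\Pi|f|\,dx\le2\pi+\sqrt\pi\,\varepsilon.
$$

Each $a_i$ has length at least $2(0.99-1/8)$, so the left-hand side is at least $6.92-6\eta$. This is impossible for small $\varepsilon$. The same argument applies to $\partial B$.

If one of the two boundaries misses $D_{1/8}$, integrating $\operatorname{div}(\chi z)$ over $S$ shows that the other has length at most $C\eta$ in $D_{1/16}$. It then misses $D_{1/32}$. Hence $1_S$ is constant on $D_{1/32}$, and it vanishes there because $\mu$ is small. In this case we are done.

We may thus assume that exactly one crosscut $a$ of $\partial A$ and one crosscut $b$ of $\partial B$ meet $D_{1/8}$. Let $U_a,U_b\subset\Pi$ be the sides of $a,b$ into which $\nu$ points. In $D_{1/8}$ they coincide with $A$ and $B$. As $a$ and $b$ are disjoint and connected, it follows that $a\cap\Pi\subset U_b$ and $b\cap U_a=\emptyset$. Therefore $U_a\subset U_b$, and

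$$
Q:=U_b\setminus\overline{U_a}
$$

is a simple polygon that coincides with $S$ in $D_{1/8}$ up to a null set.

*Step 3: A convex distance function.* With its intrinsic metric, $\overline Q$ is a CAT(0) space, since it arises from triangles by successive gluing along edges [4, Theorem II.11.1]. In such a space the distance to a complete convex subset is convex along geodesics [4, Corollary II.2.5].

Let $\Gamma$ be the shortest path in $\overline Q$ between the endpoints of $a$. It is a simple polygonal arc. Let $\phi$ be the intrinsic distance to $\Gamma$. Then $\phi$ is convex on every segment contained in $\overline Q$. In particular $\Delta\phi\ge0$ in $Q$, and $|\nabla\phi|=1$ a.e.

Each component $U$ of $Q\setminus\Gamma$ is a simple polygon. Its boundary cannot meet both $a\setminus\Gamma$ and $b\setminus\Gamma$. Otherwise a crosscut of $Q$ through $U$ would separate the endpoints of $\Gamma$ without meeting $\Gamma$. Hence there is a sign $\varsigma$, constant on $U$, such that the outer normal $n$ of $U$ equals $\varsigma\nu$ on $\partial U\cap\Lambda$, where $\Lambda:=(a\cup b)\setminus\Gamma$.

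Let $\xi\ge0$ be Lipschitz on $\overline Q$ and zero outside $D_{1/8}$, and let a dot denote the tangential derivative. We claim that

$$
\int_U\nabla\xi\cdot\nabla\phi\,dx\le\int_{\partial U\cap\Lambda}\xi\sqrt{1-\dot\phi^2}\,d\mathcal H^1-\int_{\partial U\cap\Gamma}\xi\,d\mathcal H^1.\tag{10}
$$

To see this, test $\Delta\phi\ge0$ with $\xi\min\{1,\operatorname{dist}(\cdot,\partial U)/\delta\}$ and let $\delta\to0$. The boundary term is an average of $\xi\,\partial_n\phi$ over segments parallel to the edges, and the corners contribute $O(\delta)$. Near all but finitely many points of $\partial U\cap\Gamma$, the function $\phi$ is the distance to an edge, so $\partial_n\phi=-1$. On segments parallel to any other edge, the restrictions of $\phi$ are convex and converge uniformly. Their derivatives therefore converge a.e. to $\dot\phi$. Now $|\nabla\phi|=1$ and dominated convergence give (10).

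The divergence theorem and $|z|\le1$ yield

$$
\int_U\varsigma z\cdot\nabla\xi\,dx\ge\int_{\partial U\cap\Lambda}\xi\,z\cdot\nu\,d\mathcal H^1-\int_{\partial U\cap\Gamma}\xi\,d\mathcal H^1-\int_U\xi|f|\,dx.\tag{11}
$$

Subtracting (11) from (10) and summing over $U$, we obtain

$$
\int_Q\nabla\xi\cdot(\nabla\phi-\varsigma z)\,dx+\frac12\int_\Lambda\xi\dot\phi^2\,d\mathcal H^1\le3\eta\sup\xi.\tag{12}
$$

We use (12) with $\xi=\chi$, and both (12) and (11) with $\xi=\chi\min\{\phi,h\}$, where $h>0$. Since $\mu\le\eta$ and $\phi=0$ on $\Gamma$, this gives

$$
\int_{(a\cup b)\cap D_{1/16}}\dot\phi^2\,d\mathcal H^1\le C_1\eta,\tag{13}
$$

$$
\int_{Q\cap D_{1/16}\cap\{\phi<h\}}(1-|z|)\,dx\le Ch\eta,\tag{14}
$$

$$
\int_{(a\cup b)\cap D_{1/16}}\min\{\phi,h\}\,d\mathcal H^1\le2\mu+Ch\eta.\tag{15}
$$

*Step 4: Bounding $\phi$.* Let $x\in(a\cup b)\cap D_{1/32}$ with $h:=\phi(x)>0$. Follow the curve from $x$ for the length $l=\min\{1/32,\ h^2/(4C_1\eta)\}$. By (13), $\phi\ge h/2$ on this arc. Thus (15) gives $hl/2\le2\mu+Ch\eta$.

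Depending on the value of $l$, either $h\le C\mu$ or $h^3\le C\eta\mu+Ch\eta^2$. Since $\eta^2<\mu\le\eta\le1$, both cases imply

$$
\phi(x)\le H:=C_2(\eta\mu)^{1/3}.
$$

Now let $x\in Q\cap D_{1/64}$. Some line through $x$ meets $\partial Q$ at distance less than $1/64$ on both sides of $x$. Otherwise $|Q\cap D_{1/32}|\ge\frac\pi2\,64^{-2}>2\mu$. The first intersection points on the two sides lie in $(a\cup b)\cap D_{1/32}$, so $\phi(x)\le H$ by convexity. Inequality (14) with $h=2H$ completes the proof. $\square$

### 3.2 Estimates up to the Boundary

Let $z\in K$ with $\|f\|_2\le F$. From here until the end of Sect. 3.3, constants depend only on $\Omega$ and $F$. Define

$$
R(x):=\sup\big\{r\le\operatorname{dist}(x,\partial\Omega):\|f\|_{L^2(D_r(x))}\le\varepsilon/2\big\}.
$$

This function is positive and $1$-Lipschitz on $\Omega$. A disjoint family of disks of radius $\rho$ centred in $\{R<\rho\}\setminus\Omega_\rho$ has at most $4F^2/\varepsilon^2$ members. Doubling the disks of a maximal family shows that

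$$
|\{R<\rho\}\setminus\Omega_\rho|\le C\rho^2.\tag{16}
$$

Together with $|\Omega_\rho|\le C\rho$, this implies $R^{-4/5}\in L^1(\Omega)$.

**Proposition 3.1** *For sets $A\subseteq B\subseteq\Omega$ of finite perimeter and $S=B\setminus A$,*

$$
\int_S(1-|z|)\,dx\le C\Big(\mathcal D(A)+\mathcal D(B)+\int_S|f|\,dx\Big)^{4/3}|S|^{1/3}+C\Big(\int_SR^{-4/5}dx\Big)^{5/3}.
$$

*Proof* Keep $R$ fixed. By density it suffices to treat smooth, compactly supported fields with $\|f\|_{L^2(D_{R(x)}(x))}\le\varepsilon$ for all $x$.

We may also assume that the pair is polygonal. Indeed, take continuous piecewise affine functions $w_n\to1_A+1_B$ in $L^1$ with $\int_\Omega|\nabla w_n|\to P(A)+P(B)$. Take $\delta_n\to0$ with $\|w_n-1_A-1_B\|_1=o(\delta_n)$. By the coarea formula there are $t_n\in(\delta_n,1-\delta_n)$ such that the pairs $\{w_n>1+t_n\}\subseteq\{w_n>t_n\}$ are polygonal and have total perimeter at most $P(A)+P(B)+o(1)$. They converge to $A$ and $B$ in measure, so the estimate passes to the limit.

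Choose a maximal disjoint family of disks $D_{R(x_j)/1000}(x_j)$, and put $r_j=R(x_j)/2$. Since $R$ is $1$-Lipschitz, the disks $D_{r_j/64}(x_j)$ cover $\Omega$. The disks $D_{r_j}(x_j)$ have bounded overlap, and $r_j\le R\le3r_j$ on the $j$-th of them.

Apply Lemma 3.1 on these disks and write $\eta_j=\theta_j+\mu_j/r_j$. Then

$$
\eta_j^{4/3}\mu_j^{1/3}\le C\theta_j^{4/3}|S|^{1/3}+C\big(\mu_jr_j^{-4/5}\big)^{5/3}.
$$

Summation proves the claim, because $\sum_jt_j^q\le(\sum_jt_j)^q$ for $t_j\ge0$ and $q\ge1$. $\square$

The last term is controlled by the fact that sets of small defect have little perimeter near $\partial\Omega$.

**Lemma 3.2** *Let $0<\mu\le1$ and $A\subseteq B\subseteq\Omega$. If $\mathcal D(A),\mathcal D(B)\le\mu$ and $S=B\setminus A$ satisfies $|S|\le(2+|\Omega|)\mu$, then*

$$
\int_SR^{-4/5}dx\le C\mu^{7/15}.
$$

*Proof* A bounded Lipschitz domain admits a smooth vector field $X$ and constants $c,t_0>0$ such that the diffeomorphisms $\Phi_t=\mathrm{id}+tX$ map $\Omega$ into $\Omega\setminus\Omega_{ct}$ for $0<t\le t_0$; see [8, Sect. 2].

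Let $E\in\{A,B\}$, so that $P(E)\le\mu+\|f\|_1\le C$. The set $E^t=\Omega\cap\Phi_t^{-1}(E)$ satisfies

$$
P(E^t)\le(1+Ct)\big(P(E)-P(E;\Omega_{ct})\big),\qquad|E\triangle E^t|\le CtP(E).
$$

Hence $0\le\mathcal D(E^t)\le\mathcal D(E)-P(E;\Omega_{ct})+Ct^{1/2}$. It follows that $P(E;\Omega_r)\le\mu+Cr^{1/2}$ for all $r>0$.

Take $r=\mu^{2/3}$ and $w=1_S\min\{1,(2-\operatorname{dist}(\cdot,\partial\Omega)/r)_+\}$. Then $\|w\|_{BV}\le C\mu^{1/3}$. The trace inequality, applied to translates of the boundary graphs, gives $\int_{\Omega_\rho}|w|\le C\rho\|w\|_{BV}$. Thus $|S\cap\Omega_\rho|\le C\rho\mu^{1/3}$ for $\rho\le r$. For $\rho>r$ the same bound follows from $|S|\le C\mu$.

Using (16) and $\min\{\mu,\rho^2\}\le\rho\mu^{1/3}$, we conclude that

$$
|S\cap\{R<\rho\}|\le C\min\{\rho\mu^{1/3},\mu\}.
$$

Integration against $\frac45\rho^{-9/5}d\rho$ finishes the proof. $\square$

### 3.3 Exact Level Sets

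We first treat data whose unregularized solution takes two values.

**Proposition 3.2** *There is $C_0=C_0(\Omega,F)$ with the following property. Let $f_0\in\partial J_0(1_A)$, $\|f_0\|_2\le F$, $0<\gamma\le1$ and $L\ge C_0\gamma^{3/4}$. Then $v=\mathcal R_\gamma(L1_A+f_0)$ satisfies $\{v>c\}=A$, up to a null set, for some $c\in(0,C_0\gamma^{3/4}]$.*

*Proof* Choose $z\in K$ with $G_\gamma(v,z)=0$ and $f=\operatorname{div}z=v-L1_A-f_0$. As $\mathcal R_0(L1_A+f_0)=L1_A$, estimate (7) gives $\|f\|_2\le F+|\Omega|^{1/2}$. Put

$$
E_c=\{v>c\},\qquad\sigma(c)=\mathcal D(E_c),\qquad M=\gamma^{3/4},\qquad I=[M,L-M].
$$

*Step 1: Two inequalities for $\sigma$.* The quantity $P(E)-\int_Ef_0$ is nonnegative and vanishes for $E=A$. For $c\in I$ we therefore have

$$
\sigma(c)\ge\mathcal D(E_c)-\mathcal D(A)\ge\int_{E_c\setminus A}v\,dx+\int_{A\setminus E_c}(L-v)\,dx\ge M|E_c\triangle A|.\tag{17}
$$

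For $c<c'$ put $w=\min\{(v-c)_+,c'-c\}$. The coarea formula gives $\int_c^{c'}\sigma=J_0(w)+\langle f,w\rangle$. Divide the subgradient inequality $\tau\langle f,w\rangle\le J_\gamma(v-\tau w)-J_\gamma(v)$ by $\tau$ and let $\tau\downarrow0$. The chain rule and (4) yield

$$
\langle f,w\rangle\le-\int_{E_c\setminus E_{c'}}|z||\nabla v|\,dx-|D^sw|(\Omega).
$$

Since $|z|=1$ wherever $|\nabla v|\ge\gamma$, we obtain

$$
\int_c^{c'}\sigma(t)\,dt\le\gamma\int_{E_c\setminus E_{c'}}(1-|z|)\,dx.\tag{18}
$$

In particular, $|\{\sigma>1\}|\le\gamma|\Omega|$.

*Step 2: Levels of a given defect.* For $s\in\{1,\frac12,\frac14,\dots\}$ set

$$
I_s=\{c\in I:s/2<\sigma(c)\le s\},\qquad\mu=\min\{1,s/M\}\ge s.
$$

Fix $c_-<c_+$ in $I_s$ and let $S=E_{c_-}\setminus E_{c_+}$. By (17), $|S|\le(2+|\Omega|)\mu$. Lemma 3.2 and the Cauchy–Schwarz inequality show that $\int_S\varrho\,dx\le C$ for

$$
\varrho:=\mu^{-1}+\mu^{-1/3}|f|+\mu^{-7/15}R^{-4/5}.
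$$

Put $n=\lceil\mu^{1/3}/s\rceil\le2\mu^{1/3}/s$. The function $c\mapsto\int_{E_{c_-}\setminus E_c}\varrho\,dx$ is nondecreasing. Dividing its range into $n$ equal parts splits $[c_-,c_+]$ into at most $n$ intervals, on each of which it oscillates by at most $C/n$.

Let $c<c'$ belong to $I_s$ and to the same interval. By (18) and Proposition 3.1,

$$
\frac s2\,|I_s\cap[c,c']|\le C\gamma\Big[\Big(s+\frac{\mu^{1/3}}n\Big)^{4/3}\Big(\frac\mu n\Big)^{1/3}+\Big(\frac{\mu^{7/15}}n\Big)^{5/3}\Big]\le C\gamma s^{4/3}\Big(\frac\mu n\Big)^{1/3}.
$$

Take the supremum over $c,c'$, sum over the intervals, and take the supremum over $c_\pm$. This gives

$$
|I_s|\le C\gamma s^{1/3}\mu^{1/3}n^{2/3}\le C\gamma s^{-1/3}\min\{1,s/M\}^{5/9}.
$$

*Step 3: Summation.* These bounds decay geometrically on both sides of $s=M$. Hence

$$
|\{c\in I:\sigma(c)>0\}|\le\gamma|\Omega|+C\gamma M^{-1/3}\le C_3M.
$$

Set $C_0=C_3+3$. The interval $[M,(C_3+2)M]\subseteq I$ contains a level with $\sigma(c)=0$, and (17) gives $E_c=A$. $\square$

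**Theorem 3.1** *Let $d=2$, $0<\gamma\le1$ and $g\in L^2(\Omega)$ with $\|g-\mathcal R_0g\|_2\le F$. Then*

$$
\|\mathcal R_\gamma g-\mathcal R_0g\|_\infty\le C_0(\Omega,F)\,\gamma^{3/4}.
$$

*Proof* Put $w=\mathcal R_0g$ and $f_0=g-w\in\partial J_0(w)$. By the coarea formula, the nonnegative function $t\mapsto P(\{w>t\})-\int_{\{w>t\}}f_0$ has integral $J_0(w)-\langle f_0,w\rangle=0$. For a.e. $t$, the set $A=\{w>t\}$ thus satisfies $f_0\in\partial J_0(1_A)$.

Since $\min\{w,t+L\}\le t+L1_A$, order preservation and Proposition 3.2 give, for large $L$,

$$
\mathcal R_\gamma\big(\min\{w,t+L\}+f_0\big)\le t+C_0\gamma^{3/4}\quad\text{a.e. on }\{w\le t\}.
$$

As $L\to\infty$, the left-hand side tends to $\mathcal R_\gamma g$ in $L^2$. Letting $t$ run through a countable dense set of admissible levels yields $\mathcal R_\gamma g\le w+C_0\gamma^{3/4}$. Replacing $g$ by $-g$ gives the lower bound. $\square$

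### 3.4 Convergence of the Minimizers

A further comparison argument transfers Theorem 3.1 to the full model and gives the main result.

**Theorem 3.2** *Let $d\le2$ and $g\in L^2(\Omega)$, and assume (A). For all $\gamma_1\ge0$ and $0\le\gamma_2\le1$,*

$$
\|u_{\gamma_1,\gamma_2}-u\|_\infty\le\gamma_1+C\gamma_2^{3/4}.
$$

*The constant depends only on $\Omega$, $\alpha_1,\alpha_2,\beta,\lambda,\kappa$ and an upper bound for $\|g\|_2$.*

*Proof* If $d=1$, extend the data constantly to $\Omega\times(0,1)$. Averaging in the new variable does not increase the energy, so the minimizers are the constant extensions of the original ones. We may therefore assume $d=2$. By Proposition 2.1 it suffices to estimate $\bar u-u$ for $\gamma_2>0$.

Equation (8) and $\mathcal E_{0,0}(u)\le\mathcal E_{0,0}(0)$ bound $\|f_0\|_2$ by a constant $F$ with the stated dependence. Put $\delta=C_0(\Omega,F)\gamma_2^{3/4}$, $v=\mathcal R_{\gamma_2}(u+f_0)$ and $f'=u+f_0-v$. Theorem 3.1 gives

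$$
f'\in\partial J_{\gamma_2}(v),\qquad\|v-u\|_\infty=\|f'-f_0\|_\infty\le\delta.\tag{19}
$$

Let $c=(1+\lambda/\kappa)\delta$. On $\{\bar u>v+c\}$ we have $\bar u-u>\lambda\delta/\kappa$, and hence $\bar f<f_0-\delta\le f'$ by (9). Lemma 2.2(i) with $\phi(t)=(t-c)_+$ shows that this set is null. With the symmetric bound, we obtain $\|\bar u-u\|_\infty\le(2+\lambda/\kappa)\delta$. $\square$

**Remark 3.1** On any rectifiable curve, the one-sided traces of the two minimizers differ by at most $\gamma_1+C\gamma_2^{3/4}$. Up to an $\mathcal H^1$-null set, a jump of either function that exceeds twice this amount is therefore a jump of the other, at the same point and with the same orientation.

The next statement covers convolution with a square-integrable kernel. Its compactness hypothesis then follows from the Arzelà–Ascoli theorem.

**Corollary 3.1** *Let $d=2$, $\beta>0$ and $g\in L^2(\Omega)$. Instead of (A), assume that $T^*:L^2(\Omega)\to L^\infty(\Omega)$ is compact. Then $\|u_{\gamma_1,\gamma_2}-u\|_\infty\to0$ as $\gamma_1,\gamma_2\to0$. If $\alpha_1=0$, the error is $O(\gamma_2^{3/4})$.*

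*Proof* Let $\mathcal S_\gamma=(\beta I+\lambda\partial J_\gamma)^{-1}$. By Lemma 2.2(i), this map is $\beta^{-1}$-Lipschitz in $L^\infty$. By Theorem 3.2, $\|\mathcal S_\gamma h-\mathcal S_0h\|_\infty=O(\gamma^{3/4})$ for each $h\in L^2(\Omega)$. The optimality condition reads

$$
u_{\gamma_1,\gamma_2}=\mathcal S_{\gamma_2}h_{\gamma_1,\gamma_2},\qquad h_{\gamma_1,\gamma_2}=-T^*\big(\alpha_1y+\alpha_2(Tu_{\gamma_1,\gamma_2}-g)\big),\qquad|y|\le1.
$$

The functions $h_{\gamma_1,\gamma_2}$ are relatively compact in $L^\infty$. Every sequence of vanishing parameters thus has a subsequence along which the minimizers converge uniformly. The limit is $u$, because the energies converge uniformly and are $\beta$-strongly convex.

If $\alpha_1=0$, take $v,f'$ as in (19) and put $\mathcal B=\alpha_2T^*T+\beta I$. Then

$$
\lambda(\bar f-f')+\mathcal B(\bar u-v)=\lambda(f_0-f')+\mathcal B(u-v).
$$

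Testing with $\bar u-v$ gives $\|\bar u-u\|_2=O(\gamma_2^{3/4})$. Hence $\|h_{0,\gamma_2}-h_{0,0}\|_\infty=O(\gamma_2^{3/4})$, and the rate follows. $\square$

## 4 Optimality

### 4.1 The Rate

The coefficient of $\gamma_1$ in Theorem 3.2 cannot be replaced by a smaller absolute constant. For $T=I$ and a constant datum with $0<\beta g<\alpha_1$, equation (8) gives $u=g$ and

$$
u-u_{\gamma_1,0}=\frac{\beta g\,\gamma_1}{\alpha_1+(\alpha_2+\beta)\gamma_1}.
$$

For the exponent of $\gamma_2$ we use a spiral.

**Theorem 4.1** *Let $d=2$. There are $c,C>0$ such that, for every sufficiently small $\gamma>0$, some $g\in C_c^\infty(\Omega)$ satisfies $\|g\|_\infty\le C$ and $\|\mathcal R_\gamma g-\mathcal R_0g\|_\infty\ge c\gamma^{3/4}$.*

*Proof* Use polar coordinates about the centre of a disk $D_{3\rho}\subset\Omega$. Put $\mathcal A=\{\rho<r<2\rho\}$ and $s=\gamma^{1/4}$, and let $t\in[0,2\pi)$ represent $r/s^2-\theta$ modulo $2\pi$.

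Fix three smooth functions with values in $[0,1]$. The function $\zeta(r)$ has compact support in $(0,3\rho)$ and equals $1$ on $[\rho,2\rho]$. The function $\chi(r)$ has compact support in $(\rho,2\rho)$, and $\omega(t)$ has compact support in $(0,2\pi)$. We choose the last two so that

$$
c_1:=\int_{\mathcal A}\Big(\chi\omega-\frac12\Big)r^{-2}dx>0.
$$

This integral does not depend on $s$. With $a=s\chi\omega/r$, define

$$
p=(\zeta-a^2)e_r+ae_\theta,\qquad q=a\Big(e_\theta+\frac{s^2}re_r\Big),\qquad z=p-q.
$$

For small $s$, both $p$ and $z$ belong to $K$. The datum $g=-\operatorname{div}p$ satisfies $\mathcal R_0g=0$. It is bounded independently of $s$, since $\partial_r(a^2)=O(1)$ and $\partial_\theta a=O(s)$. As $q\cdot\nabla t=0$,

$$
w:=g+\operatorname{div}z=-\operatorname{div}q=-\frac{s^3\omega}r\Big(\frac\chi r\Big)'=O(s^3).
$$

Let $\Theta=r/s^2-t$ on $\mathcal A$, extended by $\rho/s^2-2\pi$ for $r\le\rho$ and by $2\rho/s^2$ for $r\ge2\rho$. Put

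$$
v=\gamma\int_0^r\zeta+\gamma s\Theta=O(s^3).
$$

Then $\nabla v=\gamma z$ outside $\mathcal A$, and $\nabla v=\gamma(e_r+se_\theta/r)$ in $\mathcal A$. On the jump set of $v$ we have $q=0$ and $z=e_r$.

The jumps across the two circles point outward and contribute nothing to (3). The spiral $\{t=0\}$ has length $O(s^{-2})$, carries a jump of height $2\pi\gamma s$, and satisfies $1-e_r\cdot\nu=O(s^4)$. Using $\mathfrak g_\gamma(\nabla v,z)\le\frac\gamma2|\nabla v/\gamma-z|^2$, we find

$$
G_\gamma(v,z)\le\frac{\gamma s^2}2\int_{\mathcal A}r^{-2}dx+O(\gamma s^3),\qquad\langle v,w\rangle=\int_\Omega q\cdot\nabla v\,dx\ge\gamma s^2\int_{\mathcal A}\chi\omega r^{-2}dx.
$$

By (5), $\langle\mathcal R_\gamma g,v+w\rangle\ge\langle v,w\rangle-G_\gamma(v,z)\ge c_1s^6/2$ for small $s$. Since $v+w=O(s^3)$, the claim follows. $\square$

### 4.2 The Dimension

For $d\ge3$ we hide a long, thin tube in a flat jump surface and make the error grow along it. We begin with its cross-section.

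Write $y=(y',t)\in\mathbb R^{d-2}\times\mathbb R$ and $Y=\{|y'|<1,\ |t|<1\}$. Let $b(y')=(1-|y'|^2)_+^2$, so that $|\nabla b|^2\le16b$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$.

For small $s>0$, consider the open connected lens $\Sigma=\{|t|<sb(y')\}$ and put $\tau=t/(sb)$ on it. Define

$$
\Psi=\frac s{1+s^2}\operatorname{artanh}\tau\quad\text{in }\Sigma,\qquad\Xi^*=\begin{cases}0&\text{in }\Sigma,\\ t-\operatorname{sgn}(t)\,sb\,\psi(t)&\text{outside }\Sigma.\end{cases}
$$

Let $a^*:\mathbb R^{d-1}\to\mathbb R^d$ equal $(s,\nabla\Psi)$ in $\Sigma$ and $(0,2\nabla\Xi^*)$ outside, and set $z^*=a^*/\max\{1,|a^*|\}$. We write $\operatorname{div}_yz^*$ for the divergence of the last $d-1$ components.

**Lemma 4.1** *For small $s$ the following hold.*

(i) *The field $z^*$ is continuous and equals $e_d$ outside $Y$. On the graphs $t=\pm sb(y')$ it equals $(0,n)$, where $n$ is the upward unit normal.*

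(ii) *The first component $z_1^*$ is Lipschitz and positive in $\Sigma$. Moreover, $|z^*|<1$ near $y=0$.*

(iii) *$\int|\operatorname{div}_yz^*|^2dy\le Cs^2$, with $C$ independent of $s$.*

*Proof* In $\Sigma$ we have

$$
z^*=\frac N{\max\{k,|N|\}},\qquad k=(1+s^2)\,b\,(1-\tau^2),\qquad N=(sk,\,-s\tau\nabla b,\,1).
$$

This formula gives (i). From $\nabla\tau=(sb)^{-1}(-s\tau\nabla b,1)$ and $|\nabla b|^2\le16b$ we obtain

$$
\nabla(sk)=O(1),\qquad\operatorname{div}_yN=O(s),\qquad\nabla|N|=O(s).
$$

Where $k>|N|\ge1$, we have $|y'|,|\tau|\le s$. This set has measure $O(s^d)$, and $\nabla k=O(1)$ on it. Together with $|a^*(0)|^2=s^2+(1+s^2)^{-2}<1$, these bounds give (ii).

Outside $\Sigma$ the derivatives of $z^*$ are $O(s)$, so (iii) holds for the pointwise divergence. This is also the distributional divergence, since $z^*$ is bounded and locally Lipschitz away from the rim $\{|y'|=1,\ t=0\}$, which has codimension two. $\square$

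**Proposition 4.1** *Let $d\ge3$ and $\gamma,\delta,H>0$. There is $g\in L^2(\Omega)$ with $\|g\|_2\le\delta$ and $\|\mathcal R_\gamma g-\mathcal R_0g\|_\infty\ge H$.*

*Proof* Put $h=4(H+2)$ and assume $0\in\Omega$.

*Step 1: The jump surface.* Take a smooth body $\mathcal O$ inside a ball about $0$ that is compactly contained in $\Omega$, with $\mathcal O=\{x_d>0\}$ near $0$. Let $\Xi_0$ be smooth, positive in $\mathcal O$, negative outside $\overline{\mathcal O}$, equal to the signed distance near $\partial\mathcal O$, and constant outside the ball. Set

$$
p_0=\frac{2\nabla\Xi_0}{\max\{1,2|\nabla\Xi_0|\}}\in K.
$$

The rescaling $\Xi_0\mapsto\rho\,\Xi_0(\cdot/\rho)$ multiplies $\|\operatorname{div}p_0\|_2^2$ by $\rho^{d-2}$. We may thus arrange that

$$
2\gamma\|\Xi_0\|_\infty\le1,\qquad2h|\mathcal O|^{1/2}+\|\operatorname{div}p_0\|_2\le\delta/2.
$$

*Step 2: The tube and the datum.* Fix a small $s$, to be specified below, and put $L=h/(2\gamma s)$. Since $d-1\ge2$, the flat part of $\partial\mathcal O$ contains a smooth embedded planar arc of length $2L$. Near it we use arc length $\xi\in[-L,L]$ and normal coordinates $\eta\in\mathbb R^{d-1}$, the last of which is $x_d$. The metric is $j^2d\xi^2+|d\eta|^2$ with $j=1+O(|\eta|)$. In the associated orthonormal frame,

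$$
\operatorname{div}(X_1,X')=j^{-1}\big(\partial_\xi X_1+\operatorname{div}_\eta(jX')\big).
$$

Choose $\omega\in C_c^\infty(\Sigma\cap\{|z^*|<1\})$ with $\int\omega=|\Sigma|$, and put

$$
W(\xi)=\Big(1-\frac{\xi^2}{L^2}\Big)^n,\qquad\chi(\xi)=\frac{\gamma s(L^2-\xi^2)}{2(n(d-1)+1)}.
$$

Then $(\chi W^{d-1})'=-\gamma s\xi W^{d-1}$. Fix $n\ge1$ so large that $|z^*|+\|\chi\|_\infty|\omega|<1$ on the support of $\omega$.

The width $\ell>0$ is chosen last, and the $O(\cdot)$ terms below may depend on all other parameters. With $y=\eta/(\ell W(\xi))$, let

$$
\mathcal T=\{|\xi|<L,\ y\in Y\},\qquad S=\{|\xi|<L,\ y\in\Sigma\}.
$$

The volume element is $j\ell^{d-1}W^{d-1}d\xi\,dy$. Set $\Xi=\ell W\Xi^*(y)$ and $\bar z=z^*(y)$ in $\mathcal T$, and $\Xi=\Xi_0$, $\bar z=p_0$ elsewhere. Define

$$
q=\chi\,\omega(y)\big(1,\ \ell W'y/j\big),\qquad p=\bar z+q,\qquad w=h(1+\operatorname{sgn}\Xi),\qquad g=w-\operatorname{div}p,
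$$

where $q=0$ outside $S$ and $\operatorname{sgn}0=0$. For small $\ell$ we have $p\in K$, and in $\mathcal T$

$$
\operatorname{div}q=-j^{-1}\gamma s\xi\,\omega,\qquad\operatorname{div}\bar z=\frac{\operatorname{div}_yz^*}{\ell W}+O\Big(1+\frac{|W'|}W\Big).
$$

Lemma 4.1(iii) and $d\ge3$ therefore give

$$
\int_{\mathcal T}|\operatorname{div}p|^2dx\le C\ell^{d-3}Ls^2+O(\ell^{d-1})\le Chs/\gamma+O(\ell^{d-1}),
$$

with $C$ independent of $s$. We fix $s$ so small that $\|g\|_2\le\delta$ for all small $\ell$.

Outside $\mathcal T$, the field $p$ is the unit normal of the jump of $w$. Inside $\mathcal T$, the jump surfaces have area $O(\ell^{d-2})$, and their unit normals differ from the unit vector $p$ by $O(\ell)$. Thus (3) gives $G_0(w,p)=O(\ell^d)$, and (6) yields

$$
\|\mathcal R_0g-w\|_2^2=O(\ell^d).\tag{20}
$$

*Step 3: The regularized solution.* Let $\vartheta>0$. As $\Sigma$ is connected, divergences of fields in $C_c^\infty(\Sigma)^{d-1}$ are dense among the functions of mean zero in $L^2(\Sigma)$. Choose such a field $X$ with $\operatorname{div}X$ close to $1-\omega$. Choose a cutoff $\tilde\omega\in C_c^\infty(\Sigma)$ with values in $[0,1]$ that equals $1$ on the support of $X$. Let $\Psi_m$ be the truncation of $\Psi$ at $\pm m$. It belongs to $W^{1,1}(\Sigma)$, because $|\nabla\Psi_m|\le C_m/b$.

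For small $\epsilon>0$ put

$$
v=w+2\gamma\Xi+\gamma1_S\big(s\xi+\ell W\Psi_m(y)\big),\qquad z=\bar z+1_S\big(-\epsilon\tilde\omega(y),\ \gamma s\xi\,\ell W X(y)\big).
$$

The component $z_1^*$ has a positive minimum on the support of $\tilde\omega$. The first correction therefore makes $|z|$ uniformly smaller than $1$ on the support of $X$, and the second correction is $O(\ell)$. Hence $z\in K$ for small $\ell$.

Set $\tilde g=g+2\gamma\Xi$. The residual $v-\tilde g-\operatorname{div}z$ vanishes outside $S$. In $S$ it equals

$$
\gamma s\xi\,(1-\omega-\operatorname{div}X)-\epsilon j^{-1}\frac{W'}W\,y\cdot\nabla\tilde\omega+O(\ell).
$$

Its squared $L^2$ norm is at most $\vartheta\ell^{d-1}$ if $X$, then $\epsilon$, and finally $\ell$ are chosen suitably.

We estimate the gap by (3), to which only $\mathcal T$ contributes. Since $|\gamma s\xi|\le h/2$, the jumps of $v$ have the same orientation as those of $w$, and they contribute $O(\ell^d)$.

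Let $a_m^*$ be $a^*$ with $\Psi$ replaced by $\Psi_m$. Then $\|\nabla v-\gamma a_m^*\|_{L^1(\mathcal T)}=O(\ell^d)$, and $\mathfrak g_\gamma$ is $2$-Lipschitz in its first argument. Since $\mathfrak g_\gamma(\gamma a^*,z^*)=0$, the density $\mathfrak g_\gamma(\gamma a_m^*,z)$ can be nonzero only on two sets:

- On $\{|\Psi|>m\}$ it is at most $C\gamma$. The measure of this subset of $\Sigma$ tends to zero as $m\to\infty$.
- On the rest of the support of $\tilde\omega$, the field $a^*$ is bounded and $|z-z^*|\le\epsilon+O(\ell)$.

Taking $m$ large, $\epsilon$ small and then $\ell$ small, we obtain $G_\gamma(v,z)\le\vartheta\ell^{d-1}$. By (6),

$$
\|\mathcal R_\gamma\tilde g-v\|_2^2\le3\vartheta\ell^{d-1}.\tag{21}
$$

*Step 4: Conclusion.* On $S\cap\{\xi>L/2\}$ we have $v-w\ge h/4-O(\ell)$. This set has measure at least $c\ell^{d-1}$, where $c>0$ does not depend on $\vartheta$. For small $\vartheta$ and $\ell$, estimates (20) and (21) imply that $\mathcal R_\gamma\tilde g-\mathcal R_0g\ge h/4-1$ on a set of positive measure.

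Finally, $\|\mathcal R_\gamma\tilde g-\mathcal R_\gamma g\|_\infty\le2\gamma\|\Xi\|_\infty\le1$. Hence $\|\mathcal R_\gamma g-\mathcal R_0g\|_\infty\ge h/4-2=H$. $\square$

**Theorem 4.2** *Let $d\ge3$. There is a dense $G_\delta$ subset of $L^2(\Omega)$ such that, for each $g$ in it and every rational $\gamma>0$,*

$$
\mathcal R_\gamma g-\mathcal R_0g\notin L^\infty(\Omega).
$$

*Proof* The set $Z_{\gamma,H}=\{g:\|\mathcal R_\gamma g-\mathcal R_0g\|_\infty\le H\}$ is closed in $L^2(\Omega)$, since both resolvents are continuous.

Every ball of $L^2(\Omega)$ contains a bounded function $g_1$. Adding $g_1$ to a datum changes the difference of the two resolvents by at most $2\|g_1\|_\infty$ in the maximum norm. By Proposition 4.1 there is $g_2$, arbitrarily small in $L^2$, for which this difference exceeds $H+2\|g_1\|_\infty$. Then $g_1+g_2\notin Z_{\gamma,H}$, so $Z_{\gamma,H}$ has empty interior. Baire's theorem, applied to all rational $\gamma>0$ and $H\in\mathbb N$, completes the proof. $\square$
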